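# The Limits of Marginal Moment Alignment in Shallow Sigmoid Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Central Moment Discrepancy (CMD) is defined through all mixed moments of the hidden activations, but it is usually trained with the first $k$ moments of each neuron separately. We determine what this marginal version enforces when it is exactly zero. The network has one sigmoid hidden layer of unrestricted width and weights, the input dimension is $m$, and $k\ge2$.

For source and target samples of equal size in general position, with $m\ge2k+2$, the marginal CMD imposes exactly one condition on the values of the logit: their two sample means agree. For almost all sufficiently large samples we prove a dichotomy. If $k\le m$, the aligned neurons near any one nonconstant aligned neuron already span all such logits. If $k\ge m+2$, every aligned neuron is constant.

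The effect is not confined to samples. For a nonempty open set of pairs of Gaussian-smoothed distributions in dimension $m\ge k+3$, the exactly aligned networks are dense in measure. For these pairs, zero marginal CMD gives no improvement on the total variation bound for the target error.

## 1. Introduction

In *unsupervised domain adaptation*, a classifier is learned from labeled *source* data and unlabeled *target* data, and is judged on the target. A common strategy is to penalize a discrepancy between the hidden activations of the two domains. Zellinger et al. [1, 2] use the CMD for this purpose. They bound a distance between characteristic functions by the CMD of order $k$ plus a remainder of order $1/(k+1)!$ [1, Theorem 3]. Under an invertibility assumption on the hidden layer, they relate this bound to the target error.

That analysis uses all mixed moments. The algorithm of [1] keeps only the powers of individual neurons, a reduction supported there by experiments. We ask whether any target error guarantee survives the reduction in the architecture for which the algorithm is stated: one sigmoid layer followed by a softmax.

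It is elementary that marginals do not determine a joint law. That observation does not answer the question, because the data are given and the activations cannot be chosen freely. A neuron has $m+1$ parameters and must satisfy $k$ transcendental equations, however large the samples are. One might expect each further moment to shrink the class of available classifiers gradually. We show that this does not happen.

Our contributions, all for $k\ge2$, are the following.

- **One linear equation.** For equally large samples in general position and $m\ge2k+2$, the logits of networks with zero marginal CMD take exactly those values whose source and target means agree (Theorem 1). If the source contains both classes, one aligned hidden layer supports every labeling of the target sample.
- **A dichotomy in the number of moments.** For almost all samples of total size at least $3m+4$, and every $k\ne m+1$, exact alignment either imposes only that equation or allows only constant networks (Theorem 2). Saturated neurons are not needed for this conclusion.
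- **No improvement for distributions.** For $m\ge k+3$, the aligned networks are dense in measure for a nonempty open set of Gaussian-smoothed pairs (Theorem 3 and Proposition 1).

Section 2 reviews earlier work and Section 3 fixes the model. Sections 4 to 6 state the results. All proofs are in Section 7, and Section 8 concludes.

## 2. Related Work

Three lines of research are close to our question.

The first concerns guarantees and counterexamples for aligned representations. Without adaptation, the target error under a common labeling exceeds the source error by at most the total variation distance [3]. Zellinger, Moser and Saminger-Platz [4] obtain bounds from marginal moments for smooth densities that are close to maximum entropy densities with independent coordinates. Zhao et al. [5] and Johansson et al. [6] give examples in which even complete alignment fails. There the representation discards information, so that no classifier on top of it suits both domains. Our obstruction is of a different kind. The representation is injective on the data, it admits an arbitrarily accurate joint classifier, and it exists for every sample covered by Theorem 1.

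The second concerns sums of random variables with given marginals. For example, the laws of sums of at least three standard uniform variables have been characterized [7], and every centered law is that of a difference of two equally distributed variables [8]. In these results the joint law is free. Here each summand must be a sigmoid of an affine function of prescribed inputs.

The third concerns the expressive power of shallow networks. Unrestricted networks interpolate arbitrary finite data [9] and are dense in measure [10]. Restricted sets of directions have also been studied [11, 12], but there the bias or the profile may vary freely in each admitted direction. Alignment ties direction, scale and bias together, so these theorems do not apply.

We borrow several ideas. Hyperplanes through sample points were used for interpolation by Baum [13], and we find ours with the ham sandwich theorem [14]. Theorem 2 rests on Ax's functional version of Schanuel's conjecture [15]. The conjecture itself was applied to sigmoid networks by Macintyre and Sontag [16]. Theorem 3 uses the fact that a uniformly small function can have a prescribed derivative outside a small set. This goes back to Lusin, and related phenomena appear in [17, 18, 19].

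## 3. Problem Description

Let $\mathcal D_S,\mathcal D_T$ be distributions on $\mathbb R^m$ and let $\sigma(t)=1/(1+\exp(-t))$. A *neuron* is a function $\sigma_z(x)=\sigma(w\cdot x+b)$ with $z=(w,b)\in\mathbb R^{m+1}$. A network consists of a hidden layer, a logit and a classifier:
$$
h_0=(\sigma_{z_1},\dots,\sigma_{z_r}),\qquad f=c+\sum_{l=1}^r v_l\sigma_{z_l},\qquad h=\sigma\circ f .
$$
This is the two-class case of the network in [1]. For a labeling $g$ shared by both domains, the errors are $\epsilon_S=\mathbb E_{\mathcal D_S}|h-g|$ and $\epsilon_T=\mathbb E_{\mathcal D_T}|h-g|$.

The *marginal CMD* is
$$
\mathrm{cmd}_k(h_0)=\sum_{j=1}^k\|c_j^S-c_j^T\|_2 ,
$$
where $c_1$ lists the means of the neurons and $c_j$, for $j\ge2$, lists their $j$-th central moments. The training objective is the source cross-entropy plus $\lambda\,\mathrm{cmd}_k(h_0)$. **Throughout, $k\ge2$.**

The marginal CMD vanishes if and only if every neuron of the layer satisfies
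$$
\int\sigma_z^{\,j}\,d(\mathcal D_S-\mathcal D_T)=0,\qquad j=1,\dots,k. \tag{1}
$$
We call such neurons *aligned* and write $\mathcal F_k$ for their linear span. Constant neurons are aligned, so $\mathcal F_k$ is exactly the set of logits of networks with zero marginal CMD. This set does not depend on $\lambda$, on positive weights given to the moment terms, or on an affine rescaling of the activations.

For samples, let $X=(x_1,\dots,x_n)$ consist of $N_S\ge1$ source points, $N_T\ge1$ target points and possibly some held-out points. Give them the weights $e_i=1/N_S$, $e_i=-1/N_T$ and $e_i=0$, respectively. Source and target points are called *training points*, and $\mathcal D_S,\mathcal D_T$ are their empirical distributions. Put
$$
\mathcal F_k(X)=\{(f(x_i))_{i\le n}:f\in\mathcal F_k\},\qquad
\mathcal B=\Big\{y\in\mathbb R^n:\sum_ie_iy_i=0\Big\}.
$$
The case $j=1$ of Eq. (1) gives $\mathcal F_k(X)\subseteq\mathcal B$. Our question is how much more the equations impose.

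## 4. Alignment of Samples

Points are in *general position* if any $m+1$ or fewer of them are affinely independent.

**Theorem 1 (One Linear Equation).** *Let $m\ge2k+2$. Let $X$ consist of $N$ source points and $N$ target points, together in general position. Then $\mathcal F_k(X)=\mathcal B$.*

The dimension requirement does not depend on $N$. For the default value $k=5$ of [1], it reads $m\ge12$.

### 4.1. The Problem of Undetermined Target Labels

**Corollary 1.** *Under the assumptions of Theorem 1, with $N\ge2$, there is a hidden layer of $2N-2$ neurons that has zero marginal CMD, is injective on the sample, and has the following property. For every labeling $g$ of the $2N$ points by $\{0,1\}$ that takes both values on the source, there is a sequence of output weights along which $h(x_i)\to g(x_i)$ for all $i$.*

Suppose the source contains both classes. Then, for every $\lambda$, every labeling of the target sample arises as the limit of a sequence along which the training objective tends to its infimum $0$.

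Apply the corollary first to the true labels. The best joint error $\epsilon^*=\inf(\epsilon_S+\epsilon_T)$ over output weights is then zero. Apply it next with all target labels reversed. Then $\epsilon_S\to0$ and $\epsilon_T\to1$ on the same hidden layer. Consequently, if a bound
$$
\epsilon_T\le C(\epsilon_S+\epsilon^*)+\Psi(\mathrm{cmd}_k(h_0))+\tau
$$
with constants $C,\tau$ holds for all networks that are injective on this sample, then $\Psi(0)+\tau\ge1$. No nontrivial remainder is possible, let alone one that decays factorially in $k$.

## 5. Dependence on the Number of Moments

The proof of Theorem 1 uses very steep neurons, and it needs $k<m/2$. This suggests two remedies: bounding the hidden weights, and matching more moments. The next theorem addresses both. Let $Z(X)$ be the set of parameters $(w,b)$ of aligned neurons with $w\ne0$.

**Theorem 2 (Dichotomy).** *Let $N_S+N_T\ge m+2k$, with any fixed number of held-out points. For Lebesgue-almost every $X$ the following hold.*

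*(a) If $k\le m$, then for every nonempty relatively open $U\subseteq Z(X)$, the vectors $(\sigma_z(x_i))_{i\le n}$ with $z\in U$ span $\mathcal B$.*

*(b) If $k=m+1$, then $Z(X)$ is discrete.*

*(c) If $k\ge m+2$, then $Z(X)$ is empty.*

*If in addition $k\le m+1$ and $N_S=N_T\ge2k+1$, then $Z(X)\neq\emptyset$ for all $X$ in a nonempty open set.*

The last assertion shows that the ranges of $k$ in (a) and (c) cannot be enlarged.

By (a), confining the hidden parameters to an open set, however small, has one of two effects when $k\le m$. Either no nonconstant aligned neuron remains, or all of $\mathcal B$ remains available.

For almost all samples with $N_S=N_T=N$ and $2N\ge3m+4$, the two theorems give the following picture. In the last row we apply (c) with $k=m+2$ and use $\mathcal F_{k+1}\subseteq\mathcal F_k$.

| Number of moments | Logit values available at zero marginal CMD |
|---|---|
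| $2\le k\le m/2-1$ | all of $\mathcal B$ |
| $m/2-1<k\le m$ | all of $\mathcal B$, or only constants |
| $k=m+1$ | the span of the constants and a discrete set of neurons |
| $k\ge m+2$ | only constants |

## 6. Alignment of Distributions

For continuous distributions some hypothesis is necessary. Take $N(0,I)$ and $N(0,2I)$. For $w\ne0$, the difference of the two densities of $w\cdot x+b$ changes sign exactly twice. A quadratic polynomial in $\sigma$ has the same sign pattern, so no nonconstant neuron is aligned.

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^m$. We assume
$$
\mathcal D_S-\mathcal D_T=\kappa*\gamma \tag{2}
$$
for a finite signed measure $\kappa$ with compact support. This covers any two bounded distributions observed with standard Gaussian noise. For $w\ne0$ define
$$
G(w,b)=(\mathcal D_S-\mathcal D_T)\{x:w\cdot x+b>0\},\qquad
\Gamma=(G,\partial_bG,\dots,\partial_b^{k-1}G).
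$$
A zero of $\Gamma$ is a half-space on which the domains have equal mass to order $k$ under parallel shifts.

A *half-turn* is an analytic curve $w:I\to\mathbb R^m\setminus\{0\}$, on an open interval $I\supset[0,1]$, such that

1. $w(1)=-w(0)$, and the values of $w$ span $\mathbb R^m$;
2. for all $\theta\in I$, $\Gamma(w(\theta),0)=0$ and $\partial_w\Gamma(w(\theta),0)$ has rank $k$.

**Theorem 3 (Universality under Exact Alignment).** *Assume Eq. (2) and that a half-turn exists. Then $\mathcal F_k$ is dense in the measurable functions on $\mathbb R^m$ for convergence in $\gamma$-measure. For every measurable $g:\mathbb R^m\to\{0,1\}$,*
$$
\sup_{\mathrm{cmd}_k(h_0)=0}(\epsilon_T-\epsilon_S)=\sup_A|\mathcal D_S(A)-\mathcal D_T(A)|. \tag{3}
$$
*The supremum on the left is unchanged if $h_0$ is required to be injective.*

The right side of Eq. (3) is the bound that holds for every classifier without any adaptation. The hypothesis is stable under perturbation, so it does not rely on an exact symmetry of the domains.

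**Proposition 1.** *Let $m\ge k+3$. Among pairs $(P_S,P_T)$ of distributions on the closed unit ball, those for which $P_S*\gamma$ and $P_T*\gamma$ admit a half-turn form a nonempty set that is open in the weak topology.*

The hypotheses of Theorem 3 involve $\mathcal D_S-\mathcal D_T$ only up to a positive factor. They therefore also hold for the normalized positive and negative parts of this difference. For those two domains, both sides of Eq. (3) equal $1$.

## 7. Proof details

We use two standard facts repeatedly.

- *Regular zeros persist.* Suppose maps converge in $C^1$ near a zero of the limit at which its differential is surjective. Then they have zeros converging to that point.
- The common zero set of real analytic functions on an analytic manifold is null if it has empty interior.

### 7.1. Proof of Theorem 1 and Corollary 1

Fix a source point $p$ and a target point $q$. We show that the indicator vector of $\{p,q\}$ lies in $\mathcal F_k(X)$. These vectors span $\mathcal B$, since any vector orthogonal to all of them is a multiple of $(e_i)$.

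Suppose first that $N\le k+1$. Then all $2N$ points are affinely independent. Take an affine function equal to $1$ at $p,q$ and to $0$ at the other points. Its neuron is aligned, and subtracting a constant gives a nonzero multiple of the indicator.

Now let $N>k+1$, and choose $\ell\in\{k,k+1\}$ with $\ell\equiv N\pmod2$. Split the source into $\ell-1\ge1$ singletons, one of them $\{p\}$, and a remaining set, which has odd size. Split the target in the same way, using $q$. Since $2\ell\le m$, a generic linear projection to $\mathbb R^{2\ell}$ preserves general position.

The discrete ham sandwich theorem [14, Section 3.1] states that for any $d$ finite sets in $\mathbb R^d$ there is a hyperplane each of whose open sides contains at most half of each set. Apply it to our $2\ell$ projected sets. The hyperplane meets each set, because the sizes are odd. It contains at most $2\ell$ points, by general position. Hence it contains exactly one point of each set and halves the rest.

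Pulling back, we obtain an affine function $A$ on $\mathbb R^m$ with two properties:

- Its zeros in the sample are source points $p_1=p,p_2,\dots,p_\ell$ and target points $q_1=q,q_2,\dots,q_\ell$.
- It is positive at exactly $(N-\ell)/2$ points of each sample.

For $s,t\in\mathbb R^\ell$, let $A_{s,t}$ be an affine function, depending linearly on $(s,t)$, with values $s_i$ at $p_i$ and $t_i$ at $q_i$. Fix $t$ with distinct entries. For $j=1,\dots,\ell$, as $R\to\infty$,
$$
N\int\sigma(RA+A_{s,t})^j\,d(\mathcal D_S-\mathcal D_T)
\longrightarrow\sum_{i=1}^{\ell}\big(\sigma(s_i)^j-\sigma(t_i)^j\big),
$$
because the contributions of the other points cancel in the limit. The convergence holds locally in $C^1$ as a function of $s$. The limit map vanishes at $s=t$, where its Jacobian is an invertible Vandermonde matrix with rescaled rows and columns.

Thus there are $s_R\to t$ for which the neurons $\sigma(RA+A_{s_R,t})$ are aligned. Their value vectors converge to the vector that equals $\sigma(t_i)$ at $p_i$ and $q_i$, and $1_{\{A>0\}}$ elsewhere. This limit belongs to the finite-dimensional space $\mathcal F_k(X)$. Changing $t_1$ slightly and subtracting gives a nonzero multiple of the indicator of $\{p,q\}$. This proves Theorem 1.

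For the corollary, extend the constant vector $\mathbf 1$ to a basis of $\mathcal B$ by $2N-2$ aligned neurons. For $N\ge2$, the space $\mathcal B$ separates the sample points, so this layer is injective on them.

Put $y_i=2g(x_i)-1$. The numbers $e_iy_i$ take both signs, so there are $t_i>0$ with $\sum_i e_iy_it_i=0$. The layer realizes the logits $(Ry_it_i)_i$ for every $R$. Let $R\to\infty$. ∎

### 7.2. Identities on the Moment Manifold

For a vector $u\in\mathbb R^n$ of pre-activations, put $p_j(u)=\sum_ie_i\sigma(u_i)^j$. Let $V$ be the set of all $u$ that satisfy $p_1(u)=\dots=p_k(u)=0$ and whose training coordinates take at least $2k+1$ distinct values.

Any $k$ training coordinates with distinct values give a nonzero Vandermonde minor in the Jacobian of $(p_1,\dots,p_k)$. Hence $V$ is empty or an analytic manifold of dimension $n-k$, and the remaining coordinates form a local chart.

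**Lemma 1.** *Let $\phi_1,\dots,\phi_n:\mathbb R\to\mathbb R$ be analytic. If $\sum_i\phi_i(u_i)$ is constant on a nonempty open subset of $V$, then there is a polynomial $P$ of degree at most $k$ such that every $\phi_i-e_iP\circ\sigma$ is constant.*

*Proof.* At a point of the subset, choose $2k+1$ training indices with distinct values. Divide them into two sets $K,K'$ of size $k$ and a single index $i_0$. At each nearby $u\in V$, Lagrange multipliers give a polynomial $P_u$ of degree at most $k$, without constant term, such that
$$
\phi_i'(u_i)=e_iP_u'(\sigma(u_i))\,\sigma'(u_i)\qquad\text{for all }i. \tag{4}
$$
By interpolation, $P_u$ is determined by any $k$ of the $2k+1$ chosen coordinates.

Use the coordinates outside $K$ as a chart. Then $P_u$ depends only on the coordinates in $K'$. For each $j\in K'$ it also depends only on those in $(K'\setminus\{j\})\cup\{i_0\}$. So $P_u$ is locally equal to a fixed polynomial $P$.

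Every $u_i$ belongs to the chart outside $K$ or to the chart outside $K'$, and therefore ranges over an interval. Eq. (4) and analyticity finish the proof. ∎

In particular, none of the functions
$$
p_{k+1}(u),\qquad \beta(u)=\sum_ie_iu_i\sigma'(u_i),\qquad q\cdot u\quad(q\in\mathbb R^n\setminus\{0\}) \tag{5}
$$
is constant on a nonempty open subset of $V$. Indeed, none of $\sigma(t)^{k+1}$, $t\sigma'(t)$ and $t$ is a polynomial of degree at most $k$ in $\sigma(t)$.

### 7.3. Proof of Theorem 2

We use the following theorem of Ax [15].

> If $y_1,\dots,y_n\in\mathbb C[[t_1,\dots,t_d]]$ have no constant terms and are linearly independent over $\mathbb Q$, then
> $$\operatorname{trdeg}_{\mathbb C}\mathbb C(y_1,\dots,y_n,\exp y_1,\dots,\exp y_n)\ge n+\operatorname{rank}(\partial y_i/\partial t_j).$$

**Step 1: the dimension of $Z(X)$.** For a forest with $m$ edges on the training indices, consider the determinant of the $m$ differences $x_i-x_j$ along its edges. It is a nonzero polynomial in $X$, since these differences can be prescribed freely. Let $\mathcal G$ be the open set of full measure on which all these determinants are nonzero.

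For $X\in\mathcal G$, a nonconstant affine function takes at least $N_S+N_T-m+1\ge2k+1$ values on the training points. Otherwise its gradient would be orthogonal to all the differences of such a forest.

Write $u(X,z)=(w\cdot x_i+b)_{i\le n}$. For $X\in\mathcal G$, this is an injective linear function of $z$. Denote its image by $L_X$. For $w\ne0$, it is a surjective affine function of $X$. Therefore
$$
\mathcal Z=\{(X,z):X\in\mathcal G,\ w\ne0,\ u(X,z)\in V\}
$$
is an analytic manifold of dimension $nm+d$, where $d=m+1-k$, and $u:\mathcal Z\to V$ is a submersion.

The fiber of the projection $\mathcal Z\to\mathcal G$ over $X$ is $Z(X)$. By Sard's theorem, almost every $X$ is a regular value. For such $X$, the fiber is empty if $d<0$, discrete if $d=0$, and otherwise empty or an analytic manifold of dimension $d$. This proves (b) and (c).

We record one more fact. Since $\sigma'=\sigma-\sigma^2$ and $k\ge2$, at $u\in V$ we have
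$$
dp_1(\mathbf 1)=0,\qquad dp_1(u)=\beta(u),\qquad dp_k(\mathbf 1)=-k\,p_{k+1}(u).
$$
Hence
$$
\operatorname{span}(\mathbf 1,u)\cap T_uV=\{0\}\qquad\text{whenever }\beta(u)\,p_{k+1}(u)\ne0. \tag{6}
$$

**Step 2: there are no rational relations.** Let $d\ge1$. At a regular point $(X,z)$ of the projection, the map $u(X,\cdot)$ identifies the tangent space of $Z(X)$ with the $d$-dimensional space $L_X\cap T_uV$.

For $q\in\mathbb Q^n\setminus\{0\}$, let $E_q$ be the set of regular points at which $q\perp L_X\cap T_uV$. Within the regular points, $E_q$ is defined by the vanishing of the $(k+1)$-minors of the $z$-Jacobian of $(p_1,\dots,p_k,q\cdot u)$. We show that it has empty interior.

Suppose it contains a nonempty open set $\mathcal U$. The image of $\mathcal U$ in $V$ is open. By Eq. (5), we can choose $(X,z)\in\mathcal U$ such that $u=u(X,z)$ satisfies $\beta(u)p_{k+1}(u)\ne0$ and $q\not\perp T_uV$.

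Choose $z'=(w',b')$ with $0\ne u'=u(X,z')\in T_uV$. By Eq. (6), $w'$ is not a multiple of $w$. So there is $\xi\in\mathbb R^m$ with $w\cdot\xi=0$ and $w'\cdot\xi=1$. Take a small $\eta\in T_uV$ with $q\cdot\eta\ne0$, and define $X'$ by $x_i'=x_i+\eta_i\xi$. Then
$$
u(X',z)=u,\qquad u(X',z')=u'+\eta\in T_uV,\qquad (X',z)\in\mathcal U .
$$
Thus $q$ is orthogonal to both $u'$ and $u'+\eta$, a contradiction.

Each $E_q$ is therefore null in $\mathcal Z$. Apply Fubini's theorem in local product charts of the projection. For almost every $X$, each of the countably many sets $E_q$ meets $Z(X)$ in a null subset. For these $X$, no nontrivial rational combination of $u_1,\dots,u_n$ is constant on a nonempty open subset of $Z(X)$.

**Step 3: transcendence.** Fix such an $X$ that is also a regular value, and let $z^0\in U$. Parametrize a neighborhood of $z^0$ in $U$ analytically by a ball around $0\in\mathbb R^d$. By Step 2, Ax's theorem applies to $y_i=u_i-u_i(0)$, and their Jacobian has rank $d$.

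The $u_i$ are linear in the $m+1$ entries of $z$, so they generate a field of transcendence degree at most $m+1$. The activations $a_i=\sigma(u_i)$ generate the same field as the $\exp y_i$. Hence
$$
\operatorname{trdeg}_{\mathbb C}\mathbb C(a_1,\dots,a_n)\ge n+d-(m+1)=n-k .
$$
The Zariski closure of these activation vectors in $\mathbb C^n$ is thus an irreducible variety of dimension at least $n-k$. It is contained in
$$
W=\Big\{a\in\mathbb C^n:\sum_ie_ia_i^j=0\text{ for }j=1,\dots,k\Big\}.
$$
Near $a(0)$, the set $W$ is a complex manifold of dimension $n-k$. So the Zariski closure contains a neighborhood of $a(0)$ in $W$.

Let $\rho\in\mathbb R^n$ be orthogonal to all activation vectors from $U$. Then $\rho\cdot a$ vanishes on the Zariski closure, and so $\sum_i\rho_i\sigma(u_i)$ vanishes on a nonempty open subset of $V$. Lemma 1 gives $\rho_i=e_iP'$ identically for all $i$. Hence $P'$ is constant and $\rho$ is a multiple of $(e_i)$. This proves (a).

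**Step 4: existence.** Let $N_S=N_T\ge2k+1$. Assigning the same distinct values to both samples gives a point of $V$. By Eqs. (5) and (6), some $u\in V$ satisfies $\operatorname{span}(\mathbf 1,u)\cap T_uV=\{0\}$.

If $k\le m+1$, extend $\mathbf 1,u$ to a basis of an $(m+1)$-dimensional space $L$ with $L+T_uV=\mathbb R^n$. Use the $m$ basis vectors other than $\mathbf 1$ as the coordinates of the data points. For these data, the neuron with pre-activations $u$ is a regular zero of Eq. (1) with $w\ne0$. It persists for all nearby data. ∎

### 7.4. Proof of Theorem 3

Let $\mathcal M$ be the closure of $\mathcal F_k$ in $\gamma$-measure. It is a linear space, closed under almost everywhere limits.

**Step 1: a two-parameter family of half-spaces.** Put $B(\theta)=\partial_w\Gamma(w(\theta),0)^{\mathsf T}$, so that $B^{\mathsf T}B$ is invertible. With $\Phi$ the standard normal distribution function, Eq. (2) gives
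$$
G(w,b)=\int\Phi\Big(\frac{w\cdot y+b}{|w|}\Big)\,d\kappa(y). \tag{7}
$$
So $G$ is analytic. Each of its derivatives is bounded uniformly in $b$ when $w$ ranges over a compact subset of $\mathbb R^m\setminus\{0\}$.

Solve $\Gamma(w(\theta)+B(\theta)\alpha,s)=0$ for small $\alpha\in\mathbb R^k$ by the implicit function theorem. After shrinking $I$ around $[0,1]$, we obtain an open interval $J\ni0$ and an analytic map $w(s,\theta)\ne0$ on $J\times I$. It satisfies $w(0,\theta)=w(\theta)$, and every $(w(s,\theta),s)$ is a regular zero of $\Gamma$. Define
$$
F(s,\theta,x)=w(s,\theta)\cdot x+s .
$$

For $\delta>0$ let
$$
G_\delta(w,b)=\int\sigma\Big(\frac{w\cdot x+b}{\delta}\Big)\,d(\mathcal D_S-\mathcal D_T)(x)
=\int G(w,b+\delta t)\,\sigma'(t)\,dt,
$$
and form $\Gamma_\delta$ from $G_\delta$ as before. Then $\Gamma_\delta\to\Gamma$ locally in $C^1$ as $\delta\to0$.

The functions $\sigma,\sigma',\dots,\sigma^{(k-1)}$ have the same span as $\sigma,\sigma^2,\dots,\sigma^k$. So $\Gamma_\delta(z)=0$ means that the neuron $\sigma_{z/\delta}$ is aligned. Since regular zeros persist, aligned neurons converge almost everywhere to the indicator of each of our half-spaces:
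$$
1_{\{F(s,\theta,\cdot)>0\}}\in\mathcal M\qquad\text{for all }(s,\theta)\in J\times I. \tag{8}
$$

**Step 2: sums over the hyperplanes through a point.** Subscripts on $F$ denote partial derivatives. Fix $\theta$. By Sard's theorem, applied to the projection of $\{(s,x):F=0\}$ to $x$, all zeros of $F(\cdot,\theta,x)$ are simple for almost every $x$.

Let $Y_\theta=\{(s,x):F=0,\ F_s\ne0\}$. For a function $\phi$ on $Y_\theta$ that vanishes when $s$ is outside a compact subset of $J$, put
$$
\Sigma_\theta\phi(x)=\sum_{s:\,F(s,\theta,x)=0}\operatorname{sgn}(F_s)\,\phi(s,x).
$$
This sum is finite for almost every $x$. Null subsets of $Y_\theta$ project to null subsets of $\mathbb R^m$. Hence $\Sigma_\theta$ preserves almost everywhere convergence of sequences with a common compact range of $s$.

For $\psi\in C_c^\infty(J)$, integration by parts gives, for almost every $x$,
$$
\Sigma_\theta\psi(x)=-\int_J\psi'(s)\,1_{\{F(s,\theta,x)>0\}}\,ds .
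$$
The Riemann sums of this integral converge almost everywhere. By Eq. (8), $\Sigma_\theta\psi\in\mathcal M$.

**Step 3: an algebra of admissible factors.** On $\{F_s\ne0\}$ define
$$
r_1=-F_\theta/F_s,\qquad D=\partial_\theta+r_1\partial_s,\qquad r_{i+1}=Dr_i .
$$
Thus $D$ differentiates along the level curves of $F(\cdot,\cdot,x)$, and $DF=0$. Let $\mathcal A$ be the linear space of analytic functions $A$ on $\{F_s\ne0\}$ such that $\Sigma_\theta(\psi A)\in\mathcal M$ for all $\theta\in I$ and $\psi\in C_c^\infty(J)$. By Step 2, $1\in\mathcal A$.

Let $A\in\mathcal A$ and fix $\theta$ and $\psi$. For almost every $x$, the finitely many zeros near the support of $\psi$ are simple. As $\theta$ varies slightly, they move smoothly with velocity $r_1$ and keep the sign of $F_s$, and no other zero enters the support. Taking difference quotients in $\theta$ therefore gives
$$
\Sigma_\theta(\psi'r_1A+\psi\,DA)\in\mathcal M. \tag{9}
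$$

We now separate the two terms. Choose smooth sawtooth functions $S_n$ with $|S_n|\le1/n$ and $S_n'=1$ outside a subset of $J$ of measure $2^{-n}$. Then $\psi S_n\to0$ uniformly, and $(\psi S_n)'\to\psi$ almost everywhere by the Borel–Cantelli lemma. The latter convergence also holds almost everywhere on $Y_\theta$, because $w\ne0$ makes $s$ a submersion there.

Substituting $\psi S_n$ for $\psi$ in Eq. (9) and passing to the limit shows that $r_1A\in\mathcal A$. Eq. (9) then gives $DA\in\mathcal A$. The identity
$$
r_{i+1}A=D(r_iA)-r_i\,DA
$$
shows by induction that $\mathcal A$ is closed under multiplication by every $r_i$. A factor $s$ can be absorbed into $\psi$. So $\mathcal A$ contains all polynomials in $s,r_1,r_2,\dots$.

For any $d$, put $\Lambda=(s,r_1,\dots,r_d)$. Take a finite measure on $Y_\theta$ equivalent to volume and push it forward by $\Lambda$. By the theorems of Lusin and Weierstrass, every Borel function $\phi$ on $\mathbb R^{d+1}$ is an almost everywhere limit of polynomials for this measure. Therefore
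$$
\Sigma_\theta\big(\psi\cdot(\phi\circ\Lambda)\big)\in\mathcal M. \tag{10}
$$

**Step 4: $\Lambda$ determines the point.** The half-turn is analytic and spans $\mathbb R^m$. So there are orders $0\le i_1<\dots<i_m$ at which its derivatives at $\theta=0$ are linearly independent. Take $d=i_m$ and
$$
\Delta=\det(D^{i_1}w,\dots,D^{i_m}w).
$$
With $r_0=s$, the equations $D^iF=0$ on $Y_\theta$ read
$$
(D^iw)\cdot x+r_i=0,\qquad i=0,\dots,d.
$$
For fixed $\theta$, their coefficients are functions of $\Lambda$. Hence a point of $Y_\theta$ with $\Delta\ne0$ shares its value of $\Lambda$ with no other point of $Y_\theta$.

The set $Y=\{(s,\theta,x):F=0\}$ is a bundle of hyperplanes over $J\times I$, and so a connected analytic manifold. At $x=0$ we have $F=s$ and $D=\partial_\theta$. So $F_s$ and $\Delta$ are nonzero at $(0,0,0)\in Y$. Multiplied by a suitable power of $F_s$, the function $\Delta$ is analytic on all of $Y$. Consequently
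$$
Y^*=Y\cap\{F_s\ne0,\ \Delta\ne0\}
$$
has null complement in $Y$.

The projection $Y\to\mathbb R^m$ is onto by the intermediate value theorem, because $F(0,1,x)=-F(0,0,x)$. By Sard's theorem, and Fubini's theorem in local product charts, almost every $x$ lies under a point of $Y^*$.

**Step 5: conclusion.** Let $(s_0,\theta,x_0)\in Y^*$. Over a small closed ball $C$ around $x_0$, the zero $s_0$ continues to a compact graph $K\subset Y_\theta$ on which $\Delta\ne0$.

Let $f$ be a Borel function that vanishes outside $C$. By Step 4, there is a Borel function $\phi$ such that $\phi\circ\Lambda=\operatorname{sgn}(F_s)f(x)$ on $K$ and $\phi\circ\Lambda=0$ on $Y_\theta\setminus K$. Choose $\psi=1$ on the $s$-range of $K$. Then Eq. (10) gives $f\in\mathcal M$. Countably many such balls cover almost all of $\mathbb R^m$, so $\mathcal M$ contains every measurable function.

It follows that aligned classifiers approximate every indicator function in measure. Choose the indicator that disagrees with $g$ exactly where the density of $\mathcal D_T-\mathcal D_S$ is positive. Bounded convergence gives "$\ge$" in Eq. (3). The reverse inequality holds because $0\le|h-g|\le1$.

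Finally, Step 1 provides $m$ aligned neurons with linearly independent weight vectors. Appending them with output weight zero makes $h_0$ injective. ∎

### 7.5. Proof of Proposition 1

**Openness.** Since $\kappa$ has total mass zero, $G(-z)=-G(z)$. Hence
$$
\Gamma(-w,0)=E\,\Gamma(w,0),\qquad E=\operatorname{diag}(-1,1,-1,\dots).
$$
For a half-turn, with $B$ as in Section 7.4, this implies $B(1)=-B(0)E$.

Shrink $I$ to a relatively compact subinterval containing $[0,1]$. Let $\widetilde\Gamma$ be analytic, have the same symmetry, and be sufficiently $C^1$-close to $\Gamma$ near the curve. The equation
$$
\widetilde\Gamma(w(\theta)+B(\theta)\alpha,0)=0
$$
has a unique small solution $\alpha(\theta)$, which is analytic. Uniqueness gives $\alpha(1)=E\alpha(0)$, so the corrected curve still has opposite values at $0$ and $1$. It also still spans $\mathbb R^m$ and satisfies the rank condition. Thus it is a half-turn for $\widetilde\Gamma$.

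By Eq. (7), weak convergence of $(P_S,P_T)$ implies local $C^1$-convergence of $\Gamma$. This proves openness.

**Prescribing $\Gamma$.** Let $Q$ be a homogeneous polynomial of degree $d\ge1$. Apply the operator $Q(\partial_y)(\sum_l\partial_{y_l}^2)^i$ at $y=0$ to the integrand of Eq. (7). The result is
$$
Q(w/|w|)\,\Phi^{(d+2i)}(b/|w|),\qquad i\ge0. \tag{11}
$$
Replace the derivatives by finite differences. This shows that every linear combination of such functions is a limit, locally with all derivatives, of functions (7) in which $\kappa$ has mass zero and finite support in the unit ball.

Let $0\le j<k$ and $d\equiv j+1\pmod2$. We claim that some combination $\chi_j$ of the functions $\Phi^{(d+2i)}$ satisfies $\chi_j^{(l)}(0)=\delta_{jl}$ for $0\le l<k$.

For $l\not\equiv j\pmod 2$, the condition holds by parity. For the other orders write $l=l_0+2l'$ with $l_0\in\{0,1\}$. Up to signs of rows and columns, the coefficient matrix is
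$$
\big(\mathbb E\,\xi^{\,d-1+l_0+2i+2l'}\big)_{i,l'},\qquad \xi\sim N(0,1).
$$
Since $d-1+l_0$ is even, its leading square blocks are positive definite Gram matrices. This proves the claim.

Given homogeneous polynomials $Q_0,\dots,Q_{k-1}$ of positive degrees with $\deg Q_j\equiv j+1\pmod 2$, put
$$
G^*(w,b)=\sum_{j=0}^{k-1}Q_j(w/|w|)\,\chi_j(b/|w|).
$$
This is a combination of the functions (11), and $\partial_b^jG^*(w,0)$ equals $Q_j(w)$ times a power of $|w|$.

**A half-turn.** Write $\zeta=w_{m-1}+\mathrm iw_m$ and consider the curve
$$
\zeta=\exp(\mathrm i\pi\theta),\qquad w_l=\cos((2l+1)\pi\theta),\quad l=1,\dots,m-2 .
$$
It spans $\mathbb R^m$ and satisfies $w(1)=-w(0)$. The polynomials
$$
A_l=|\zeta|^{2m}w_l-|\zeta|^{2(m-l)}\operatorname{Re}\zeta^{2l+1},\qquad l=1,\dots,m-2,
$$
are homogeneous of odd degree. They vanish on the curve and have independent differentials there.

For the $\lceil k/2\rceil$ polynomials $Q_j$ of odd degree, take distinct $A_l$. For the $\lfloor k/2\rfloor$ of even degree, take real and imaginary parts of $\zeta(A_l+\mathrm iA_{l'})$ for disjoint pairs of unused indices, dropping the last one if necessary. This uses at most $k+1\le m-2$ indices.

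On the curve, the differentials of each such pair are a rotation of $(dA_l,dA_{l'})$. So all $Q_j$ vanish there with independent differentials, and the curve is a half-turn for $G^*$.

By the openness argument, a sufficiently good finitely supported approximation $\kappa$ also admits a half-turn. The rank condition forces $\kappa\ne0$. Its normalized positive and negative parts are the required $P_S$ and $P_T$. ∎

## 8. Conclusion

For one sigmoid hidden layer and equally large samples in general position in dimension $m\ge2k+2$, exact marginal alignment of $k$ moments restricts the logit values by a single linear equation. For almost all large samples, every order $k\ge2$ other than $m+1$ either does the same or excludes all nonconstant networks. For an open set of Gaussian-smoothed pairs in dimension $m\ge k+3$, exact alignment leaves the total variation bound unimproved. A target error guarantee for the marginal CMD must therefore use further information, such as the near-independence assumed in [4], limits on width and weights, or the bias of the optimizer.

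Our results describe which networks are feasible. They do not say which network gradient descent finds, so they do not conflict with the experiments in [1]. Theorem 3 concerns bounded errors and gives no control of the population cross-entropy. The results also do not cover the full CMD or its cross-variance version, both of which force the variances of the logit to agree as well.

Two questions remain open. One is the dimension of $\mathcal F_{m+1}(X)$. The other is which alternative of the dichotomy holds for a given sample when $m/2-1<k\le m$.
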